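# Mean secular polynomials of a Coulomb gas with test charges at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schomerus [arXiv:0806.2602] found that the mean secular polynomial of a circular Coulomb gas with one test charge, at inverse temperature $\beta=2$, is a Szegő polynomial. I determine all mean secular polynomials that finitely many repulsive test charges on the circle can produce. For every $\beta>0$ and every particle number $N$, they are exactly the monic polynomials of degree $N$ with all zeros in the open unit disc. At most $N$ test charges are needed, and for almost every such polynomial fewer do not suffice. The zeros remain in the open disc in any external field that leaves more than $N$ positions accessible. On the real line, under a moment condition on the weight, the average characteristic polynomial of a $\beta$-ensemble has only real zeros. The proofs combine a non-vanishing criterion for complex partition functions with a theorem of Borsuk–Ulam type.

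## 1. Purpose and result

In [1], Schomerus studied $N$ unit charges on the unit circle $\mathbb T$ in the field of one fixed test charge. To prove a surmise of Jokela, Järvinen and Keski-Vakkuri [2], he computed the averages of all secular coefficients and identified their generating polynomial as a Szegő polynomial. His calculation uses the determinantal structure at inverse temperature $\beta=2$.

Let now $\beta>0$ and $N\ge1$ be arbitrary. For a finite positive measure $\rho$ on $\mathbb T$, consider the expectation value

$$
\langle\,\cdot\,\rangle=\frac{1}{N!\,Z_N[\rho]}\int\prod_{i=1}^N d\rho(x_i)\prod_{i<j}|x_i-x_j|^\beta\,(\cdot), \tag{1}
$$

where $Z_N[\rho]$ is fixed by $\langle1\rangle=1$. Test charges $\xi_a>0$ at positions $\zeta_a\in\mathbb T$, added to a background weight $w_0$, correspond to

$$
d\rho(e^{it})=w_0(t)\prod_{a=1}^k|e^{it}-\zeta_a|^{\beta\xi_a}\,dt,\qquad k\ge0. \tag{2}
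$$

The mean secular polynomial is

$$
\psi(\lambda)=\Big\langle\prod_{i=1}^N(\lambda-x_i)\Big\rangle=\sum_{n=0}^N(-1)^n\langle a_n\rangle\lambda^{N-n}, \tag{3}
$$

where $a_n$ is the $n$th elementary symmetric function of the $x_i$. For $\beta=2$, $w_0=1$ and a single charge $\xi$ at the point $1$, the result of [1] is $\psi(\lambda)=\lambda^N{}_2F_1(-N,\xi;-N-\xi;\lambda^{-1})$.

Which values can $(\langle a_1\rangle,\dots,\langle a_N\rangle)$ take when the test charges may be arranged freely, and how does this depend on the temperature? The answer has two parts. Let $\mathcal S_N$ be the set of monic polynomials of degree $N$ whose zeros all lie in the open unit disc.

**Theorem 1.** *If the support of $\rho$ has more than $N$ points, then $\psi\in\mathcal S_N$ for every $\beta>0$. The zeros of $\psi$ also lie in the convex hull of this support.*

**Theorem 2.** *Let $\beta>0$, and let $w_0$ be integrable and positive almost everywhere. Every polynomial in $\mathcal S_N$ is the mean secular polynomial of a weight (2) with $k\le N$ test charges. If $w_0$ is bounded, the polynomials that can be obtained with $k<N$ form a set of Lebesgue measure zero in coefficient space.*

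Thus the attainable set is exactly $\mathcal S_N$, whatever the temperature. This is also the set of Szegő polynomials of degree $N$, so the identification in [1] survives without any determinantal structure. Taking $\psi=\lambda^N$ in Theorem 2 shows that at most $N$ test charges can cancel the effect of the background on all $\langle a_n\rangle$ at once. I make no claim that the arrangement of charges is unique.

Theorem 1 does not follow from the mere fact that each $x_i$ lies on $\mathbb T$. For example, the average of $(\lambda-1)^2$ and $(\lambda-i)^2$ vanishes at $1+i$.

The proof of Theorem 1 also applies on the real line.

**Theorem 3.** *Let $\beta>0$, and let $\rho$ be a positive measure on $\mathbb R$ with at least $N$ points of support and $\int(1+|x|)^{\beta(N-1)+1}d\rho<\infty$. Then the polynomial $P_N(u)=\langle\prod_i(u-x_i)\rangle$, defined with the average (1), has only real zeros. They are weakly interlaced by those of $P_{N-1}$.*

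For $\beta=2$, Theorems 1 and 3 are classical properties of orthogonal polynomials [3]; the statement about the convex hull is due to Fejér [4]. For the Jacobi weight and general $\beta$, the zeros are real because Aomoto's formula [5] identifies $P_N$ as a Jacobi polynomial. I know of no earlier result for general $\beta$ and general weights. Theorem 2 appears to be new even for $\beta=2$. It is a nonlinear counterpart of Carathéodory's representation theorem [6]. Simanek [7] studied a related inverse problem at zero temperature, in which fixed charges must hold mobile ones at prescribed positions.

Theorems 1 and 3 will be obtained from a criterion for a complex-weighted partition function to be nonzero. The case in which the weight has only two phases concerns the zeros of the generating function of a particle count. Forrester and Lebowitz [8] raised that question for general $\beta$, and the recent preprint [9] proves that such generating functions for $\beta$-ensembles have negative zeros. I claim no novelty for this case, but prove it because it must run inside a larger induction. The secular polynomial requires phases that vary along the whole circle. Theorem 2 then follows from a degree argument; for another use of degree theory with Szegő polynomials see [10].

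## 2. Reformulation in terms of a lattice gas

The integral defining $Z_N$ makes sense for complex measures, and

$$
\psi(\lambda)=\frac{Z_N[(\lambda-x)\rho]}{Z_N[\rho]}. \tag{4}
$$

We therefore need to know when a partition function with complex weights can vanish.

Start with a set $X\subset\mathbb T$ of $m$ sites, carrying activities $z_x=r_xe^{i\phi_x}$ with $r_x>0$. The phases $\phi_x$ are real numbers and are not reduced modulo $2\pi$. The partition function becomes

$$
Z_N(X,z)=\sum_{S\subset X,\ |S|=N}\ \prod_{\{x,x'\}\subset S}|x-x'|^\beta\prod_{x\in S}z_x , \tag{5}
$$

with $Z_0=1$. Let $x^+$ be the site that follows $x$ counterclockwise, and define the variation of the phase by

$$
V(\phi)=\sum_{x\in X}|\phi_{x^+}-\phi_x| .
$$

**Lemma.** *If $0\le N\le m$ and $V(\phi)<2\pi$, then $Z_N(X,z)\ne0$.*

The constant $2\pi$ cannot be increased, as one particle on two sites with opposite activities shows.

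We use three elementary properties of $V$. Deleting sites does not increase it. The replacements $\phi\to c\pm\phi$ change neither $V$ nor $|Z_N|$. Finally, if for every level $c$ the sites with $\phi_x>c$ are consecutive, then counting the crossings of each level gives

$$
V(\phi)=2(\max\phi-\min\phi). \tag{6}
$$

As in the monomer–dimer theory of Heilmann and Lieb [11], the proof proceeds by removing sites. According to whether a site $y$ is empty or occupied,

$$
Z_N(X,z)=Z_N(X\setminus\{y\},z)+z_y\,Z_{N-1}(X\setminus\{y\},z^y),\qquad z^y_x=|x-y|^\beta z_x . \tag{7}
$$

The particle at $y$ acts on the others as a unit test charge, and leaves their phases unchanged.

## 3. Complex-weighted average

We prove the lemma by induction on $m$, for all particle numbers, positions and moduli simultaneously. The cases $N=0$ and $N=m$ are trivial. For $m=2$ and $N=1$, we are adding two nonzero numbers whose phases differ by less than $\pi$. Assume therefore that $m\ge3$, that $1\le N\le m-1$, and that the lemma holds for fewer than $m$ sites. There are two steps.

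**1) Two phases.** Let $\phi=\theta$ on a set $I$ of consecutive sites and $\phi=0$ on its complement $J$, where $0\le\theta<\pi$ and both sets are nonempty. Replacing $\phi$ by $\theta-\phi$ if necessary, we may assume $|I|\ge2$. Let $a,y\in I$ and $b\in J$ be consecutive sites, in counterclockwise order, and put $X'=X\setminus\{y\}$. For $v$ on the closed arc from $a$ to $b$ through $y$, define

$$
Z'=Z_N(X',z),\qquad Y_v=Z_{N-1}(X',z^v).
$$

Both are nonzero by induction. This includes $v=a$ and $v=b$, where one more site drops out and $m-2\ge N-1$ sites remain. We shall show that $Z'/Y_y$ belongs to the convex cone

$$
\Sigma=\{re^{i\alpha}: r\ge0,\ 0\le\alpha\le\theta\}.
$$

First take $v\in\{a,b\}$. By (7),

$$
Z'=Z''+z_vY_v,
$$

where $Z''$ and $Y_v$ do not depend on $z_v$. In $X'$ the site $v$ lies at a junction of the two phases. If its activity is replaced by any nonzero number of phase $\alpha$, the variation on $X'$ is at most $\theta+|\alpha|+|\theta-\alpha|$. This is less than $2\pi$ for $\theta-\pi<\alpha<\pi$. By induction, $-Z''/Y_v$ lies outside this open sector, which means that $Z''/Y_v\in\Sigma$. The actual activity $z_v$ also lies in $\Sigma$, so

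$$
Z'/Y_a\in\Sigma,\qquad Z'/Y_b\in\Sigma . \tag{8}
$$

Next let $v=e^{i\tau}$ move along the open arc. Write the sites of $X'$ as $x=e^{it_x}$ with $\tau<t_x<\tau+2\pi$. In this order they run from $b$ through $J$ and then through $I\setminus\{y\}$, ending at $a$. The function

$$
h_x=\partial_\tau\log|x-v|^\beta=-\frac\beta2\cot\frac{t_x-\tau}{2}
$$

increases with $t_x$. Hence $h=h_b+\sum_A c_A\mathbf 1_A$ with $c_A>0$, where $A$ runs over the nonempty proper final segments of $X'$. Let $G_A(s)$ be the polynomial obtained from $Y_v$ by multiplying all activities in $A$ by $s$. Differentiating (5) gives

$$
\partial_\tau\log Y_v=(N-1)h_b+\sum_A c_A\frac{G_A'(1)}{G_A(1)} . \tag{9}
$$

For $s$ of phase $\alpha\in(-\pi,0)$, the phases entering $G_A(s)$ are $\theta\mathbf 1_I+\alpha\mathbf 1_A$. Their variation on $X'$ is at most

$$
\theta+|\alpha|+|\theta+\alpha|=2\max(\theta,|\alpha|)<2\pi .
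$$

By induction, all zeros $s_j$ of $G_A$ therefore have $\operatorname{Im}s_j\ge0$. It follows that

$$
\operatorname{Im}\frac{G_A'(1)}{G_A(1)}=\sum_j\operatorname{Im}\frac1{1-s_j}\ge0 .
$$

By (9), $\arg Y_v$ is nondecreasing as $v$ moves from $a$ to $b$.

Now let $\Theta(v,\theta)$ be the branch of $\arg(Z'/Y_v)$ that is continuous in both variables and vanishes at $\theta=0$. By (8) and continuity in $\theta$, it lies in $[0,\theta]$ for $v=a$ and $v=b$. It is monotone in $v$, so it also lies in $[0,\theta]$ for $v=y$. By (7),

$$
Z_N(X,z)/Y_y=Z'/Y_y+z_y
$$

is then a sum of two nonzero elements of $\Sigma$. Since $\theta<\pi$, this sum cannot vanish.

**2) Arbitrary phases.** We keep $m$ fixed and induct on the number $q$ of nonzero jumps $\phi_{x^+}-\phi_x$. The argument is an elementary form of the convexity in Bochner's tube theorem.

Constant phases are trivial, and step 1) covers $q=2$. If $q\ge3$, two jumps have the same sign. After replacing $\phi$ by $-\phi$ if necessary, their sizes are $d_1,d_2>0$. The jumps sum to zero, so $d_1+d_2\le V(\phi)/2<\pi$.

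Let $A$ be the set of consecutive sites that is entered by the first jump and left by the second. Adding $\alpha$ to the phases on $A$ turns these jumps into $d_1+\alpha$ and $d_2-\alpha$. For $\alpha=-d_1$ and for $\alpha=d_2$, this lowers $q$ and preserves $V$.

For $0\le\kappa\le1$, let $H_\kappa(s)$ be the partition function with phases $\kappa\phi$ and with the activities in $A$ multiplied by $s$. By induction on $q$, it has no zero on the two rays bounding the sector

$$
C_\kappa=\{s\ne0:\ -\kappa d_1\le\arg s\le\kappa d_2\}.
$$

The highest power of $s$ comes from placing as many particles as possible in $A$. If $N\le|A|$, its coefficient is a partition function on $A$. Otherwise $A$ is full, and the coefficient is a nonzero multiple of a partition function on $X\setminus A$, with positively rescaled activities. In both cases it is nonzero by induction on $m$. Exchanging $A$ and $X\setminus A$ gives the same conclusion for the lowest power.

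Consequently the nonzero zeros of $H_\kappa$ are constant in number, and move continuously in $\mathbb C\setminus\{0\}$ as $\kappa$ varies. The set of $\kappa$ for which $C_\kappa$ contains a zero is thus closed. It is also open, since such a zero cannot lie on a bounding ray. It does not contain $\kappa=0$, because $H_0$ is positive on the positive axis. Hence it is empty, and $Z_N(X,z)=H_1(1)\ne0$. This proves the lemma.

## 4. Orthogonal polynomials

We now apply the lemma to (4). Suppose first that $\rho$ is carried by finitely many sites, and that $\lambda$ lies outside their convex hull. The phases $\phi_x=\arg(\lambda-x)$ can be chosen in an interval of length less than $\pi$. For any level in this interval, the sites above that level are those on one side of a line through $\lambda$, so they are consecutive. By (6) we have $V(\phi)<2\pi$, and therefore $\psi(\lambda)\ne0$.

A general $\rho$ is a weak limit of finitely supported measures carried by its support. The integrands in (4) are continuous, so the monic polynomials $\psi$ converge, and so do their zeros. This proves the statement about the convex hull.

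It remains to exclude zeros on $\mathbb T$, where the variation of the phase reaches the borderline value $2\pi$. After a rotation it suffices to treat $\lambda=1$. For $0<t<2\pi$ write

$$
1-e^{it}=-2i\sin(t/2)\,e^{it/2},\qquad d\rho'=2\sin(t/2)\,d\rho .
$$

The support of $\rho$ has at least $N$ points different from $1$, so $Z_N[\rho']>0$. For $L\ge1$ define

$$
g_L(t)=\min\{t/2,\ L(2\pi-t)\},\qquad f_L(\sigma)=Z_N\big[e^{it/2+\sigma g_L(t)}\rho'\big].
$$

The function $f_L$ is entire, and $\psi(1)$ is a nonzero multiple of $f_L(0)$.

In the strip $|\operatorname{Im}\sigma|<1/(2L)$, the phase $t/2+g_L(t)\operatorname{Im}\sigma$ increases strictly from $0$ to $\pi$ on $[0,2\pi]$. Its variation on any finite set of sites in $(0,2\pi)$ is therefore less than $2\pi$. Approximating $\rho'$ by measures on such sets shows that $f_L$ is a locally uniform limit of functions without zeros in the strip.

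If $\psi(1)=0$, Hurwitz's theorem forces $f_L\equiv0$ for every $L$. But dominated convergence gives $f_L(-i)\to Z_N[\rho']>0$ as $L\to\infty$. This contradiction proves Theorem 1.

The link with [1] is provided by two classical facts [3]. For $\beta=2$, Heine's formula says that $\psi$ is the monic Szegő polynomial of degree $N$ for $\rho$. Moreover, $\mathcal S_N$ is exactly the set of such polynomials, and each of them determines the first $N$ normalized moments of its measure. Theorem 1 therefore gives the mean secular polynomial, at any temperature, Verblunsky coefficients $\gamma_1,\dots,\gamma_N$ of modulus less than one. The associated effective weight may depend on $N$.

For Theorem 3 we use the Cayley transform $x\mapsto\hat x=(x-i)/(x+i)$. It preserves the cyclic order and satisfies

$$
|x-x'|=\tfrac12|x+i|\,|x'+i|\,|\hat x-\hat x'| .
$$

The extra factors only rescale the activities by positive numbers, so the lemma holds for sites on $\mathbb R$.

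For nonreal $u$, the phase $\arg(u-x)$ is monotone in $x$, with range less than $\pi$ on any finite set. By (6), $P_N(u)\ne0$ when $\rho$ has finite support. For general $\rho$, push it forward by finitely valued maps that converge pointwise to the identity and do not increase $|x|$. The moment condition permits dominated convergence, so $P_N$ is a limit of monic polynomials with real zeros and has only real zeros itself.

To obtain the interlacing, add to $\rho$ an atom of mass $c|y|^{-\beta(N-1)-1}$ at $y$, where $c>0$. Separate the contribution of this atom as in (7), and let $y\to\pm\infty$. The unnormalized average tends to

$$
Z_N[\rho]\,P_N(u)\mp c\,Z_{N-1}[\rho]\,P_{N-1}(u),
$$

which must again have only real zeros. Thus $P_N/P_{N-1}$ takes no real value in the upper half-plane. Since it behaves like $u$ at infinity, its imaginary part is positive there. This is equivalent to weak interlacing, and proves Theorem 3.

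## 5. Placement of the test charges

Let $\mathcal M$ be the space of positive measures $\mu=\sum_a\xi_a\delta_{\zeta_a}$ on $\mathbb T$ with at most $N$ atoms, including $\mu=0$, with the weak topology. For $0\le s\le1$, let $\psi_{s,\mu}$ be the mean secular polynomial for the test charges $\mu$ and the background

$$
w_s=(1-s)+s\,w_0 .
$$

By Theorem 1, $\psi_{s,\mu}\in\mathcal S_N$. We must show that $\mu\mapsto\psi_{1,\mu}$ is onto.

We write every $\mu$ with exactly $N$ terms, allowing zero charges and coinciding positions. Along a convergent sequence in $\mathcal M$, we can pass to a subsequence on which all charges and positions converge. The product in (2) then converges boundedly outside a finite set. Hence $\psi_{s,\mu}$ is continuous in $(s,\mu)$. The proof of surjectivity takes three steps.

**1) Coordinates.** Carathéodory's theorem [6, section 4.1] states that every $c\in\mathbb C^N$ has the form

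$$
c_n=\sum_a\xi_a\zeta_a^n,\qquad n=1,\dots,N, \tag{10}
$$

for exactly one $\mu\in\mathcal M$.

The $(N+1)\times(N+1)$ Toeplitz moment matrix of $\mu$ is positive semidefinite and singular. The total charge $\Xi=\sum_a\xi_a$ is therefore minus the lowest eigenvalue of the same matrix with its diagonal removed. In particular, $\Xi$ is bounded when $c$ is bounded. Subsets of $\mathcal M$ with bounded charge are relatively compact, so (10) is a homeomorphism between $\mathcal M$ and $\mathbb C^N$. Also $|c_n|\le\Xi$, so $|c|\to\infty$ implies $\Xi\to\infty$.

For a polynomial in $\mathcal S_N$ with zeros $\lambda_j$, use as coordinates the elementary symmetric functions of the numbers $\lambda_j/(1-|\lambda_j|)$. This is a homeomorphism from $\mathcal S_N$ onto $\mathbb C^N$. The coordinate vector tends to infinity when a zero approaches $\mathbb T$.

In these coordinates, $\mu\mapsto\psi_{s,\mu}$ becomes a continuous family of maps $F_s:\mathbb C^N\to\mathbb C^N$. For $s=0$ the background is uniform, so rotating the charges by $\omega\in\mathbb T$ rotates the zeros by $\omega$. Hence $F_0$ commutes with

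$$
T_\omega:(c_1,\dots,c_N)\mapsto(\omega c_1,\omega^2c_2,\dots,\omega^Nc_N). \tag{11}
$$

**2) Large total charge.** We claim that

$$
|F_s(c)|\to\infty\quad\text{as }|c|\to\infty,\quad\text{uniformly in }s . \tag{12}
$$

The reason is that at most $N$ strong charges create at most $N$ deep wells, and one of the wells is then almost certainly occupied.

Take any sequence $(s_\nu,\mu_\nu)$ with total charge $\Xi_\nu\to\infty$. Denote the corresponding measures (2) by $\rho_\nu$ and the mean secular polynomials by $\psi_\nu$. It suffices to find a subsequence along which $\min_{\mathbb T}|\psi_\nu|\to0$.

Write $\mu_\nu=\Xi_\nu\sum_{a=1}^Np_{a,\nu}\delta_{\zeta_{a,\nu}}$, and pass to a subsequence with $p_{a,\nu}\to p_a$ and $\zeta_{a,\nu}\to\zeta_a$. Then $\rho_\nu$ has density $w_{s_\nu}e^{\beta\Xi_\nu U_\nu}$, where

$$
U_\nu(x)=\sum_ap_{a,\nu}\log|x-\zeta_{a,\nu}|,\qquad U(x)=\sum_{a:\,p_a>0}p_a\log|x-\zeta_a| .
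$$

Between consecutive singularities, $U$ is a strictly concave function of the angle. It therefore attains its maximum $U^*$ at points $y_1,\dots,y_l$, with $1\le l\le N$.

Fix $\delta\in(0,1]$ such that these points are at least $3\delta$ apart. For $0<\varepsilon<\delta$, define the wells

$$
W_j=\{x\in\mathbb T:|x-y_j|<\varepsilon\}.
$$

We have $\limsup U_\nu(x_\nu)\le U(x)$ whenever $x_\nu\to x$. Moreover, $U_\nu\to U$ uniformly on closed arcs that avoid all $\zeta_a$. Hence there are $\eta>0$ and an arc $B$ near $y_1$ such that, for large $\nu$,

$$
\begin{aligned}
U_\nu&\le U^*+\eta&&\text{on }\mathbb T,\\
U_\nu&\le U^*-2N\eta&&\text{outside the wells},\\
U_\nu&\ge U^*-\eta&&\text{on }B .
\end{aligned}
$$

Bound the partition function from below by placing all particles in $B$, and use $\min(1,w_0)\le w_s\le1+w_0$. This gives

$$
\operatorname{Prob}(\text{some particle lies outside the wells})\le Ce^{-\beta\eta\Xi_\nu}, \tag{13}
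$$

with $C$ independent of $\nu$.

Let $W_j$ be a well of largest $\rho_\nu$-measure. Let $E$ be the event that all particles lie in wells but none lies in $W_j$. Since $l-1<N$, two particles share a well on this event. (For $l=1$ the event is empty.)

Condition on $x_2,\dots,x_N$, all lying in wells other than $W_j$. The conditional law of $x_1$ is proportional to $\prod_{i\ge2}|x-x_i|^\beta\,d\rho_\nu(x)$. This measure gives $W_j$ a mass of at least $\delta^{\beta(N-1)}\rho_\nu(W_j)$. It gives the well containing $x_2$ a mass of at most $(2\varepsilon)^\beta2^{\beta(N-2)}\rho_\nu(W_j)$. Summing over the choice of the pair, we obtain

$$
\operatorname{Prob}(E)\le N^2(2/\delta)^{\beta(N-1)}\varepsilon^\beta . \tag{14}
$$

The product $|\prod_i(y_j-x_i)|$ is at most $2^{N-1}\varepsilon$ when $W_j$ is occupied, and at most $2^N$ in any case. By (13) and (14),

$$
\limsup_{\nu\to\infty}\ \min_{\mathbb T}|\psi_\nu|\le2^{N-1}\varepsilon+2^NN^2(2/\delta)^{\beta(N-1)}\varepsilon^\beta .
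$$

Letting $\varepsilon\to0$ proves (12).

**3) Degree.** Choose a prime $p>N$ and put $\omega=e^{2\pi i/p}$. The map (11) then generates a free action of $\mathbb Z_p$ on every sphere $|c|=R$. We use the following theorem of Borsuk–Ulam type [12]: a continuous self-map of a sphere that commutes with a free action of a nontrivial finite group is not homotopic to a constant.

Suppose that $F_1$ omits a value $b\in\mathbb C^N$. By (12), we can choose $R$ so that $|F_s(c)|>|b|$ for $|c|=R$ and all $s$. On this sphere the maps

$$
R\frac{F_0}{|F_0|},\qquad R\frac{F_1}{|F_1|},\qquad R\frac{F_1-b}{|F_1-b|}
$$

are homotopic to one another. The last extends continuously to the ball $|c|\le R$, so it is homotopic to a constant. The first commutes with $T_\omega$, so it is not. This contradiction shows that $F_1$ is onto.

Finally, let $w_0$ be bounded and fix $k<N$. The factor $|e^{it}-\zeta|^{\beta\xi}$ is bounded, has bounded variation in $t$, and has a bounded $\xi$-derivative, all locally uniformly in $\xi>0$. As an element of $L^1$, the weight (2) is therefore a locally Lipschitz function of the $2k$ real charges and angles. The same holds for the coefficients of $\psi$. Since $2k<2N$, the image has measure zero in $\mathbb C^N$. This completes the proof of Theorem 2.

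For $\beta=2$ and $w_0=1$, the facts recalled in section 4 turn Theorem 2 into a statement about Toeplitz matrices. Every positive definite Toeplitz matrix of size $N+1$ is the moment matrix of a weight

$$
C\prod_{a=1}^k|e^{it}-\zeta_a|^{2\xi_a},\qquad C>0,\quad \xi_a>0,\quad |\zeta_a|=1,\quad k\le N .
$$

The matrix of binomial coefficients in [1] is the case of a single charge.
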